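# From Sum to Maximum: Version Age in Cache Trees with Adjustable Renewal Timers, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polylogarithmic factor and an additive constant, the smallest long-term version age that can be guaranteed to all users of a pull-based cache tree without clocks. Each node has one timer, whose duration is a setting chosen by the node times an independent random variable with finite second moment. Each node must respect a long-term average request rate. Requests are instantaneous, return the parent's packet together with uncharged control data, and do not wake the parent. With fixed settings this is the renewal network of Kaswan and Ulukus, where the age $n$ hops from the source is proportional to the expected *sum* of the $n$ stationary link recurrence times. We show that adaptive settings replace the sum by the *maximum*. A distributed policy comes within a factor $O(\log^{23}n)$ of the expected maximum, and no policy with bounded settings beats it by more than constants. For identical Poisson or uniform timers, the age falls from $\Theta(n)$ to $(\log n)^{\Theta(1)}$ at the same request rates. For identical Pareto timers of shape $a>2$, the optimal age is $n^{1/(a-1)+o(1)}$.

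## I. Introduction

We consider a source that produces numbered versions of a file according to a renewal process, and a tree of caches that carries the file to users. A cache obtains updates only by requesting them from its parent, and its requests are triggered by an imprecise timer. The version age of a node is the number of versions by which it trails the source. We ask how fresh a distant user can be kept when the average request rate of every node is limited.

Kaswan and Ulukus [1] analyzed this network when the links follow independent non-arithmetic renewal processes. Let $Y_v$ be the inter-request time on hop $v$, and let $\mu_0$ be the mean time between source updates. They showed that the version age after $n$ hops satisfies
$$\lim_{t\to\infty}\mathbb E[X_n(t)]=\frac1{\mu_0}\sum_{v=1}^n\frac{\mathbb E[Y_v^2]}{2\mathbb E[Y_v]}=\frac1{\mu_0}\,\mathbb E\Big[\sum_{v=1}^nA_v\Big],\tag{1}$$
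where $A_v$ is the stationary recurrence time of hop $v$. They concluded that each node should request at nearly constant intervals, whatever the other nodes do. Even then, every hop costs at least half of its mean inter-request time.

Additive laws also hold for preemptive servers [2], for traditional age under renewal updates [3], [4], and for slotted relaying with acknowledgments [5]. Work on gossip networks studies how the topology affects age when the link processes are fixed [6]–[8]. State-dependent sampling rates under an average budget are optimized in [9] for a monitor that queries the source directly. These works leave open whether the sum in (1) is a limit of pull-based networks or only of independent renewal policies.

Consider first exact timers with a common period. The nodes can then stagger their requests so that a packet crosses the whole path in one rapid sweep, as in duty-cycled sensor networks [10]. Low-energy broadcast on a path [11] and low-energy removal of clock offsets [12], [13] likewise use clocks that run at a common rate.

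Staggering breaks down when the timers are random. A node that splits a wait of length $s$ into $m$ timer intervals makes $m$ requests and still errs by about $s/\sqrt m$. For a sweep to cross $n$ hops in time $s$, neighbors must act in the right order and about $s/n$ apart. Buying this precision separately at each node takes about $n^2$ requests per node per sweep.

In this paper, we show that polylogarithmically many requests per node per sweep suffice. A few nodes pay for accurate timing, and each lends its accuracy to a block of followers. Such a block acts like a single node with a better timer, so it can be used to build a larger and more accurate block. Each level multiplies the cost by four and raises the block size to the power $7/6$. The construction draws on three older ideas: hierarchies of increasingly reliable blocks [14], rapid flooding of timing information [15], and rotation of expensive roles [16].

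We show that, up to a polylogarithmic factor and an additive constant, the optimal version age is
$$\frac1{\mu_0}\,\mathbb E\Big[\max_{1\le v\le n}A_v\Big].$$
Thus, the optimal growth with distance is set by the tails of the timer distributions, whereas (1) depends only on two moments. We also show that some logarithmic factor is unavoidable. These are scaling laws. Our constants are very large, the exponent $23$ is not optimized, and the policy uses bursts of requests, control data and memory, none of which the average rate constraint limits.

## II. Model and Notations

The source, node $0$, is updated by an ordinary renewal process $N(t)$. Its inter-update time $Y_0$ is positive and non-arithmetic, with mean $\mu_0$ and finite second moment. Let $\kappa=\mathbb E[Y_0^2]/(2\mu_0^2)$. The network is a finite tree rooted at the source, the users are its leaves, and all nodes start with version $0$.

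Each node $v\ne0$ has one timer. At time $0$ and after each request, it chooses a *setting* $c>0$. Its next request occurs after time $cY$, where $Y$ is a fresh independent copy of a positive random variable $Y_v$ with mean $\mu_v$ and finite second moment. We call $c\mu_v$ the *nominal length* of this timer interval.

A request instantly copies the parent's packet and reads the parent's *board*, which holds control data. A node can write on its board only at its own requests, and it does not notice the requests of its children. The source has no board. If two neighboring caches request simultaneously, the child sees the parent's previous state.

A policy chooses each node's settings and posts from what that node has read and done, and possibly from a shared random seed. It is *admissible* if its settings are bounded by some constant, which may depend on the policy, and if the number $N_v(t)$ of requests of each node $v$ satisfies
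$$\limsup_{t\to\infty}\frac{\mathbb E[N_v(t)]}{t}\le\frac1{\mu_v}.$$
It is *blind* if it ignores version numbers. The policy $c\equiv1$ is the one studied in [1].

Let the $A_v$ be independent, with
$$\mathbb P(A_v>x)=\mathbb E[(Y_v-x)^+]/\mu_v,\qquad\text{so that}\quad \mathbb E[A_v]=\mathbb E[Y_v^2]/(2\mu_v).$$
Let $M$ be the largest value of $\mathbb E[\max_vA_v]$ over all source-to-user paths, the inner maximum being over the caches on the path. On every such path,
$$\mu_v\le2\mathbb E[A_v]\le2M,\qquad \sum_v\mathbb E[(A_v-2M)^+]\le2M.\tag{2}$$
To see the last bound, note that the variables other than $A_v$ are all at most $2M$ with probability at least $1/2$. The events that $A_v$ alone exceeds $2M$ are disjoint, so half of the sum is at most $\mathbb E[\max_vA_v]$.

Fix a path $0,1,\dots,n$. Let $\tau_0(t)=t$, and let $\tau_v(t)$ be the first request of node $v$ strictly after $\tau_{v-1}(t)$. Then $\Phi(t)=\tau_n(t)-t$ is the time needed for the source's state at time $t$ to reach node $n$. Let $\Delta(t)$ be the length of the interval $\{z\in[0,t]:\tau_n(z)>t\}$. The packet held by node $n$ left the source at time $t-\Delta(t)$. Using Fubini's theorem for the second identity, we have
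$$X_n(t)=N(t)-N(t-\Delta(t)),\qquad \int_0^T\!\Delta(t)\,dt=\int_0^T\!\min\{\Phi(t),T-t\}\,dt.\tag{3}$$
Define $\bar X_n=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[X_n(t)]\,dt$, and define $\bar\Delta$ in the same way. Throughout, $\log$ is the natural logarithm, and $C$ denotes a universal constant that may change from line to line.

**Theorem 1.** *Consider a tree of depth at most $n$, where $n\ge2$. Let $X^*$ be the infimum, over admissible policies, of the largest long-term version age of a user. Then*
$$\frac{M}{96\mu_0}-\kappa\;\le\;X^*\;\le\;C(\log n)^{23}\,\frac{M}{\mu_0}.$$
*The upper bound is achieved by a blind policy in which node $v$ needs to know only $n$, $M$, $\mu_v$ and its own depth. For blind policies, the lower bound improves to $M/(48\mu_0)$.*

The following lemma removes the source process from the problem.

**Lemma 1.** *Every blind policy has $\bar X_n=\bar\Delta/\mu_0$. Every policy has $\bar X_n\ge\bar\Delta/(2\mu_0)-\kappa$.*

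**Proof:** We have $\mathbb E[N(t)]=t/\mu_0+\varepsilon(t)$, where $\varepsilon$ is bounded and converges [17, Sec. XI.3]. Under a blind policy $\Delta$ is independent of $N$. Hence, as in [1, Lemma 2],
$$\mathbb E[X_n(t)]=\mathbb E[\Delta(t)]/\mu_0+\varepsilon(t)-\mathbb E[\varepsilon(t-\Delta(t))].$$
If $\bar\Delta=\infty$, the first claim is immediate. Otherwise $\mathbb P(\Delta(t)>t/2)$ tends to zero in time average, and so does the difference of the last two terms.

For a general policy, let
$$Z(t)=\sup_{0\le x\le t}\Big[\frac{x}{2\mu_0}-N(t)+N(t-x)\Big].$$
Then $X_n(t)\ge\Delta(t)/(2\mu_0)-Z(t)$ on every sample path. Between source updates, $Z$ grows at rate $1/(2\mu_0)$. At the update times $T_k=Y_{0,1}+\dots+Y_{0,k}$, its values satisfy
$$Z_k=\big(Z_{k-1}+Y_{0,k}/(2\mu_0)-1\big)^+,\qquad Z_0=0.$$
Kingman's bound [18] says that $\mathbb E[Z_k]$ is at most the variance of an increment divided by twice the magnitude of its negative mean. Thus $\mathbb E[Z_k]\le\mathrm{Var}(Y_0)/(4\mu_0^2)$.

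The variable $Z_k$ is increasing in the inter-update times and $\mathbf 1\{T_k\le T\}$ is decreasing in them. They are therefore nonpositively correlated by Harris's inequality, and
$$\mathbb E\int_0^TZ(t)\,dt\le\sum_{k\ge0}\mathbb P(T_k\le T)\,\frac{\mathrm{Var}(Y_0)+\mathbb E[Y_0^2]}{4\mu_0}\le\kappa T+o(T).\qquad\blacksquare$$

## III. Age in Networks with Tree Structure

Subsections A to C construct the policy, and Subsection D proves the lower bounds. A node is influenced only by its ancestors, and its role in our policy depends only on its depth. It therefore suffices to analyze one path. We write it as $0,1,\dots,n$; shorter paths are treated identically.

### A. One Hop

The *local clock* of a node is the total nominal length of its completed timer intervals. The node keeps a list of *alarms*, which are local times, and it always sets its timer for the earliest pending alarm. Many tasks can share one timer in this way, and each alarm produces a request at exactly the prescribed local time.

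Node $v$ has permanent alarms at all multiples of $2\mu_v$, so its settings never exceed $2$.

The trajectories of nodes $1,\dots,v-1$ are independent of the timer of node $v$, and we condition on them when studying node $v$. Its timer intervals then have lengths $a_k\xi_k$, where $a_k\le2\mu_v$ is predictable and the $\xi_k$ are i.i.d. copies of $\xi=Y_v/\mu_v$.

Starting from any request that is a stopping time, define the *deviation* as elapsed real time minus elapsed local time. At requests, it is the martingale $\sum_ka_k(\xi_k-1)$. Since $\mathbb E[\xi^2]=2\mathbb E[A_v]/\mu_v$, over a local duration of at most $h$ we have
$$\mathbb E[\text{deviation}^2]\le4hM.\tag{4}$$

**Lemma 2.** *Let $z$ be a time determined by nodes $1,\dots,v-1$. Let $\rho_v(z)$ be the time from $z$ to the next request of node $v$. Then*
$$\mathbb E[(\rho_v(z)-8M)^+]\le12\,\mathbb E[(A_v-2M)^+].$$

**Proof:** Put $y=8M$. For $c\le2$ and $x\ge0$, concavity and convexity in $c$ give, respectively,
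$$\mathbb E[\min\{cY_v,y\}]\ge c\mu_v\,\mathbb P(A_v\le y/2)\ge\tfrac34c\mu_v,\qquad \mathbb E[(cY_v-x)^+]\le c\mu_v\,\mathbb P(A_v>x/2).$$
Consider the timer intervals that start in a given window of length $y$. Their lengths, each truncated at $y$, sum to at most $2y$. By the first inequality, their expected total nominal length is at most $3y$.

An interval starting in $(z-ky,z-(k-1)y]$ contributes at most $(cY-ky)^+$ to $(\rho_v(z)-y)^+$. By the second inequality,
$$\mathbb E[(\rho_v(z)-y)^+]\le3y\sum_{k\ge1}\mathbb P(A_v>4kM)\le\frac{3y}{2M}\,\mathbb E[(A_v-2M)^+].\qquad\blacksquare$$

Taking $z=\tau_{v-1}(t)$, summing over $v$ and using (2), we obtain
$$\mathbb E[(\Phi(t)-8nM)^+]\le24M\quad\text{for all }t.\tag{5}$$
This bound holds whatever the other tasks do.

Let $L=32\log n$. A *wait* of length $s$, precision $\eta\le1/2$ and scale $x\ge4M$ starts at a request. It places
$$m=\Big\lceil\frac{Lx}{\mu_v\eta^2}\Big\rceil\le\frac{2Lx}{\mu_v\eta^2}\tag{6}$$
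equally spaced alarms over the next $s$ units of local time, and it ends at the last of them. Its cost $m$ does not depend on $s$.

A wait is *accurate* if the deviation from its start is at most $\eta s$ in magnitude at every request during the wait. Since $1/m\le\eta$, consecutive requests in an accurate wait are at most $3\eta s$ apart in real time.

**Lemma 3.** *Conditionally on the past at its start, and whatever other alarms are present, a wait is inaccurate with probability at most*
$$2L\eta^{-1}\,\mathbb P(A_v>x)+2n^{-4}.$$

**Proof:** The nominal lengths during the wait satisfy $a_k\le s/m$ and $\sum_ka_k=s$. Put $b=\eta s/L$ and $q=\mathbb E[\xi;\,\xi>bm/s]$. Since $bm/s\ge2x/\mu_v$,
$$q\le\mathbb E[Y_v;\,Y_v>2x]/\mu_v\le2\,\mathbb P(A_v>x).$$
The terms $a_k\xi_k$ that exceed $b$ have expected sum at most $sq$. Hence such a term exists with probability at most $sq/b=Lq/\eta$. We may assume this is less than $1$, so that $q\le\eta/2$.

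Replace those terms by zero. This lowers the sum of the conditional means by at most $sq\le\eta s/2$. The centered truncated terms form a martingale with increments bounded by $b$. Its total conditional variance is at most
$$\beta=\frac{s^2}{m}\,\mathbb E[\xi^2]\le\frac{\eta^2s^2}{2L}.$$
By Freedman's inequality [19], such a martingale ever reaches magnitude $\lambda$ with probability at most $2\exp(-\lambda^2/(2\beta+2b\lambda))$. For $\lambda=\eta s/2$, this is at most $2e^{-L/8}=2n^{-4}$. $\blacksquare$

### B. Blocks of Hops

Let $\ell_0=1$ and $\alpha_0=1$, and define
$$B_j=\lceil2^{18}\ell_j^{1/6}\rceil,\qquad \ell_{j+1}=B_j\ell_j,\qquad \eta_j=\frac1{256B_j^3},\qquad \alpha_{j+1}=\frac1{64B_j^2}.$$
These definitions give
$$4B_j\le B_{j+1}\le2B_j^{7/6},\qquad 2\alpha_{j+1}\le\alpha_j,\qquad \eta_j^{-2}\le C\ell_j.\tag{7}$$
The last bound lets one node in every $\ell_j$ afford precision $\eta_j$.

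Let $J$ be the least index with $\ell_J\ge n$. We have $\ell_{j+1}\ge\ell_j^{7/6}$ and $\log4/\log(7/6)<8.994$. Therefore
$$4^J\le C(\log n)^{8.994},\qquad B_J\le Cn.\tag{8}$$

Suppose every node has a *rank* in $\{0,\dots,J\}$. A node of rank $j$ performs all its waits with precision $\eta_j$, at a scale $x$ that is fixed in this subsection.

A *level-0 block* is a single node. A *level-$(j+1)$ block* consists of at most $B_j$ consecutive level-$j$ blocks, called its sub-blocks, whose first nodes have rank at least $j$. The first node of a block is its *leader*.

We define recursively a task called a *sweep of duration $s$*. Its aim is to make the nodes of a block finish in order and almost simultaneously. At level $0$, a sweep is a wait of length $s$.

At level $j+1$, a sweep has $r$ rounds, where $r=4$ unless stated otherwise. Write $B=B_j$, number the sub-blocks $b=0,1,\dots$, and define $\sigma_i$ and $g_i$ by
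$$\sigma_{i+1}=\frac{\sigma_i}{B},\qquad \sum_{i=1}^r\sigma_i=s,\qquad g_i=\frac{\sigma_i}{8B^2}.$$
In round $i$, the nodes of sub-block $b$ perform a level-$j$ sweep of duration
$$s_{i,b}=\sigma_i+b\,g_i-\Lambda_{i-1,b},\qquad \Lambda_{0,b}=0.\tag{9}$$
The number $\Lambda_{i,b}$ estimates how far sub-block $b$ trailed sub-block $0$ in round $i$. At the request where a node finishes round $i$, it obtains $\Lambda_{i,b}$, posts it, and starts its next round. It obtains the number as follows.

- The leader of sub-block $0$ takes $\Lambda_{i,0}=0$.
- The leader of sub-block $b\ge1$ takes $\Lambda_{i,b}=\Lambda_{i,b-1}+\hat d_{i,b}$. Here $\hat d_{i,b}$ is the local time elapsed since it first saw its parent's post of $\Lambda_{i,b-1}$.
- Every other node copies $\Lambda_{i,b}$ from its parent's board.

Posts stay on the board and are labeled by their task and their position in the recursion. A node abandons the task if a post it needs is missing, or if $s_{i,b}\notin[\sigma_i/2,2\sigma_i]$.

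In all cases, a node performs at most $r4^j$ waits in a level-$(j+1)$ sweep. The leader of the block never abandons the sweep. Its waits are consecutive and have total length exactly $s$.

**Lemma 4.** *Suppose the nodes of a level-$j$ block start a sweep of duration $s$ within a real time interval of length $\alpha_js$, and all its waits are accurate. Then the nodes finish at strictly increasing times along the path, all within $\eta_js$ of the leader. For $j\ge1$ and any number $r$ of outermost rounds, the same holds with $s/(4B_{j-1}^r)$ in place of $\eta_js$.*

**Proof:** Level $0$ is immediate. Assume the lemma at level $j$, and consider a level-$(j+1)$ sweep. Write $B=B_j$ and $\eta=\eta_j$.

Let $t_{i,b}$ be the real time at which the leader of sub-block $b$ finishes round $i$, with $t_{0,b}$ its starting time. For $b\ge1$, put $d_{i,b}=t_{i,b}-t_{i,b-1}$ and $\hat d_{0,b}=0$. We prove the following by induction on $i$.

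(a) All nodes of sub-block $b$ use the same $s_{i,b}$, and $s_{i,b}\in[\sigma_i/2,2\sigma_i]$.

(b) They finish round $i$ in order, during $[t_{i,b},\,t_{i,b}+2\eta\sigma_i]$.

(c) $|d_{i,b}-g_i|\le g_i/2$.

(d) The whole block finishes round $i$ in order, and $|\hat d_{i,b}-d_{i,b}|\le12\eta\sigma_i$.

*Claim (a).* This is clear for $i=1$. For $i>1$, the previous round ended in order, so every required post was available. Claims (c) and (d) for that round give $0\le\hat d_{i-1,b}\le2g_{i-1}$. Hence $0\le\Lambda_{i-1,b}\le2Bg_{i-1}=\sigma_i/4$. Since $bg_i\le\sigma_i/8$, the claim follows from (9).

*Claim (b).* For $i=1$, the starting times in a sub-block differ by at most $\alpha_{j+1}s\le2\alpha_{j+1}\sigma_1\le\alpha_js_{1,b}$. For $i>1$, they differ by at most
$$2\eta\sigma_{i-1}\le4\eta Bs_{i,b}=\alpha_{j+1}s_{i,b}\le\alpha_js_{i,b}.$$
The lemma at level $j$ now applies.

*Claim (c).* Each sub-block leader has rank at least $j$, so its round lasts $s_{i,b}$ up to an error of $2\eta\sigma_i$. By (9), $s_{i,b}-s_{i,b-1}=g_i-\hat d_{i-1,b}$. Therefore
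$$|d_{i,b}-g_i|\le|d_{i-1,b}-\hat d_{i-1,b}|+4\eta\sigma_i.$$
For $i=1$, the right side is at most $(2\alpha_{j+1}+4\eta)\sigma_1\le g_1/2$. For $i>1$, it is at most $16\eta B\sigma_i=g_i/2$.

*Claim (d).* The last node of sub-block $b-1$ finishes round $i$ at a time $z\in[t_{i,b-1},\,t_{i,b-1}+2\eta\sigma_i]$. Since $2\eta\sigma_i<g_i/2$, claim (c) gives $z<t_{i,b}$. With (b), this proves the ordering.

The round of the leader of sub-block $b$ lasts at least $\sigma_i/4>3g_i/2$, so $z$ falls inside that round. This leader therefore sees the post within $3\eta s_{i,b}\le6\eta\sigma_i$ after $z$, and no later than $t_{i,b}$. It measures the remaining time with error at most $2\eta s_{i,b}\le4\eta\sigma_i$. The total error is at most $(2+6+4)\eta\sigma_i$, which proves (d).

After round $r$, the last node trails the leader of the block by at most
$$\tfrac32(B-1)g_r+2\eta\sigma_r\le2Bg_r\le\frac{s}{4B^r}.$$
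For $r=4$, this is at most $\eta_{j+1}s$, because $B_{j+1}^3\le8B^{7/2}$ and $B^{1/2}\ge512$. $\blacksquare$

A sweep that finishes in order carries the packet across its block, since every finishing request copies the parent's packet.

### C. Multi-Hop Network

Leaders of high rank make many requests, so we rotate the ranks. Waits sometimes fail, so we run sweeps at several scales, with the more reliable ones occurring less often. Since the cost of a sweep does not depend on its duration, many sweeps can be started together long before they are due.

Define
$$\Pi=n^{C_1}M,\quad R=\lceil\log_2(\Pi/M)\rceil,\quad w=4^JR,\quad I=\lceil\log_2n\rceil,\quad G=C_2I(J+1)wL.$$
For $0\le p\le I$, define
$$x_p=2^{p+2}M,\qquad D_p=Gx_p,\qquad \theta_p=3(J+1)D_p,\qquad K_p=\lceil5\Pi/D_p\rceil.$$
The universal constant $C_2\ge1$ is fixed below, independently of $C_1$. We then take the universal constant $C_1\ge7$ so large that $\theta_I\le\Pi/2$ for all $n\ge2$. This is possible because $\theta_I\le C\,C_1n^2M$, with $C$ independent of $C_1$.

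**The policy.** At local time $u\Pi$, for $u=1,2,\dots$, node $1$ has an alarm, posts *token $u$* and starts *batch $u$*. Every other node reposts the token and starts the batch when it first sees the token.

In batch $u$, the rank of node $v$ is the largest $j\le J$ such that $\ell_j$ divides $v-u$. *Segment $j$* consists of the nodes $v$ for which the largest rank among $1,\dots,v$ is $j$. The segments partition the path into at most $J+1$ intervals.

A nonempty segment $j$ is a level-$(j+1)$ block: cut it before each node of rank at least $j$, and cut the pieces in the same way at lower levels. Each node can compute its place in this structure from $u$ and $v$.

On starting a batch, a node starts one *attempt* $(p,k)$ for each $0\le p<I$ and $0\le k\le K_p$. This attempt is a sweep of the node's segment with duration $\Pi+kD_p$, scale $x_p$ and $R$ outermost rounds. Its duration lies in $[\Pi,7\Pi]$, and it uses at most $w$ waits per node.

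**Request rates.** A node has rank at least $j$ in one of every $\ell_j$ batches. By (7), averages over a period of $\ell_J$ batches satisfy
$$\operatorname{avg}\,\eta_{\rm rank}^{-2}\le C(J+1),\qquad \operatorname{avg}\,\eta_{\rm rank}^{-1}\le C\sum_j\ell_j^{-1/2}\le C.\tag{10}$$
We have $(K_p+1)x_p\le7\Pi/G$. By (6) and (10), the attempts of a batch create on average at most
$$\frac{C\,I(J+1)wL\,\Pi}{G\mu_v}\le\frac{\Pi}{4\mu_v}$$
alarms at node $v$, once $C_2$ is large enough.

Expected nominal and real lengths of timer intervals agree. Lemma 2 therefore shows that every local clock has expectation at most $t+O(M)$ at real time $t$. In particular, the expected number of batches started by time $t$ is at most $t/\Pi+O(1)$.

Attempts thus use rate at most $1/(4\mu_v)$, permanent alarms use at most $1/(2\mu_v)$, and token alarms use at most $1/\Pi\le1/(4\mu_v)$. The policy is admissible and blind.

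**Lemma 5.** *For $0\le p<I$, let $\phi_p=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(\Phi(t)>\theta_p)\,dt$. Then*
$$\phi_p\le CwL\sum_v\mathbb P(A_v>x_p)+C(J+1)\frac{M}{D_p}.$$

**Proof:** Let $S_u$ be the real time at which node $1$ posts token $u$. Assign to batch $u$ the window $\mathcal I_u=[S_u+2\Pi,\,S_{u+1}+2\Pi)$. These windows partition $[S_1+2\Pi,\infty)$. Call the batch *regular* if both of the following hold.

1. Its token reaches node $n$ by time $S_u+\alpha_{J+1}\Pi$.
2. At every node, the deviation has magnitude at most $\Pi/2$ at all requests during the first $7\Pi$ units of local time after the node starts the batch.

By Lemma 2 and (2), the token's expected travel time is at most $(8n+24)M$. Apply Markov's inequality to condition 1, and Doob's maximal inequality with (4) to condition 2. With (8), this gives
$$\mathbb P(\text{irregular})\le Cn^3M/\Pi\le Cn^{-4}.$$
By (4) and the Cauchy–Schwarz inequality,
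$$\mathbb E\big[|\mathcal I_u|;\ \text{irregular}\big]\le C\Pi n^{-2}.\tag{11}$$

For a given segment, let $e_k$ be the real time at which its leader finishes attempt $(p,k)$. For $1\le k\le K_p$, call $[e_{k-1},e_k)$ a *cell*. Its local duration is exactly $D_p$. The cell is *good* if its real length is at most $2D_p$ and all waits of attempt $(p,k)$ in this segment are accurate. Otherwise it is *bad*.

Suppose the batch is regular. Then the cells of every segment cover $[S_u+2\Pi,\,S_u+5\Pi]$. This interval contains $[t,t+\theta_p]$ for every $t\in\mathcal I_u$, because $S_{u+1}-S_u\le3\Pi/2$.

By condition 1, Lemma 4 applies to the attempt that ends a good cell. That attempt finishes in order, within $7\Pi/(4\cdot2^R)\le D_p$ of the leader. Hence, if $z$ lies in a good cell, the version held just upstream of the segment at time $z$ has crossed the segment by time $z+3D_p$.

It follows that $\Phi(t)\le\theta_p$ whenever, for each $q$, the time $t+3(q-1)D_p$ lies in a good cell of the $q$th nonempty segment. So in a regular batch, the measure of $\{t\in\mathcal I_u:\Phi(t)>\theta_p\}$ is at most the total length of the bad cells of all segments.

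We bound this length without conditioning on regularity. If $V$ is the length of a cell, then (4) gives
$$\mathbb E[V;\,V>2D_p]\le2\,\mathbb E[(V-D_p)^2]/D_p\le8M.$$
By Lemma 3 and a union bound over waits, the expected total length of bad cells is at most
$$K_p\Big[2D_pw\sum_v\Big(2L\eta_{{\rm rank}(v)}^{-1}\mathbb P(A_v>x_p)+2n^{-4}\Big)+8(J+1)M\Big].\tag{12}$$

Add (11) and (12) over $u\le U=\lceil2T/\Pi\rceil$. By (4), the part of $[0,T]$ outside these windows has expected length $o(T)$. Divide by $T$, and use (10) and $K_pD_p\le6\Pi$. The remaining terms are absorbed by $wn^{-3}\le Cn^{-2}\le CM/D_p$. $\blacksquare$

**Proof of the upper bound in Theorem 1:** Since $\theta_{p+1}=2\theta_p$ and $\theta_I\ge8nM$,
$$\Phi\le\theta_0+\sum_{p<I}\theta_p\mathbf 1\{\Phi>\theta_p\}+(\Phi-8nM)^+.$$
Also, by (2),
$$\sum_px_p\sum_v\mathbb P(A_v>x_p)\le2\sum_v\mathbb E[(A_v-2M)^+]\le4M.$$
Combining these with (3), (5) and Lemma 5 gives
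$$\bar\Delta\le\theta_0+\sum_{p<I}\theta_p\phi_p+24M\le C(J+1)GwL\,M\le C(J+1)^2\,16^J\,IR^2L^2\,M.$$
Each of $I$, $R$ and $L$ is $O(\log n)$. By (8), the right side is at most $C(\log n)^{23}M$. Lemma 1 completes the proof. $\blacksquare$

### D. Lower Bounds

A single long timer interval blocks the entire path. An adaptive policy might try to hide its long intervals inside periods when the path is already blocked. The next argument shows that this saves only a constant factor.

**Proof of the lower bounds in Theorem 1:** Take a path that attains $M$, and an admissible policy with $\bar\Delta<d<\infty$. We show that $M\le48d$. Both lower bounds then follow from Lemma 1.

Let $\rho(t)=\max_v\rho_v(t)$, so that $\rho(t)\le\Phi(t)$. Let $V_{\max}$ be the longest timer interval started on the path during $[0,T]$. For every $h$,
$$V_{\max}^2\le h+\sum(V^2-h)^+,$$
where the sum runs over the lengths $V$ of these intervals. Their expected number is $O(T)$, the settings are bounded, and second moments are finite. Hence $\mathbb E[V_{\max}^2]=o(T)$.

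Since $\int_0^T(\rho(t)-(T-t))^+dt\le V_{\max}^2$, identity (3) gives
$$\mathbb E\int_0^T\rho(t)\,dt\le dT\quad\text{for all large }T.\tag{13}$$

List the timer intervals in order of starting time, breaking ties by node index, and reveal each length when the interval starts. Let $\rho_-$ be the largest remaining time among the intervals already started. Each new interval raises $\rho$ to $\max\{\rho_-,V\}$, and between starts $\rho$ decreases at unit rate. Therefore
$$\int_0^T\rho(t)\,dt=\frac12\sum(V^2-\rho_-^2)^+-\frac12\rho(T)^2.\tag{14}$$
A new interval has $V=cY$, with $Y$ independent of $c$ and $\rho_-$. For fixed $c$ and $x\ge0$,
$$\tfrac12\mathbb E[(c^2Y_v^2-x^2)^+]\ge\tfrac12\mathbb E\big[((cY_v-x)^+)^2\big]=c\mu_v\,\mathbb E[(cA_v-x)^+].\tag{15}$$

Call an interval *ordinary* if $c\ge1/4$ and $\rho_-\le8d$. The intervals that node $v$ starts in $[0,T]$ have total length at least $T$. Those that are not ordinary fall into two classes.

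- Intervals with $c<1/4$ have expected total length at most $T/4+o(T)$, by the rate constraint.
- Throughout the first half of an interval with $\rho_->8d$, we have $\rho\ge\max\{8d,V\}-V/2\ge4d$. By (13), these intervals have expected total length at most $T/2+o(T)$.

So the ordinary intervals of each node have expected total length, and hence expected total nominal length, at least $T/4-o(T)$. Equations (13) to (15) yield
$$d\ge\frac14\sum_v\mathbb E[(A_v/4-8d)^+]=\frac1{16}\sum_v\mathbb E[(A_v-32d)^+].$$
Finally, $M\le32d+\sum_v\mathbb E[(A_v-32d)^+]\le48d$. $\blacksquare$

For identical bounded timers, $M$ stays bounded as $n$ grows. The next theorem shows that the optimal age can still diverge, so the polylogarithmic factor in Theorem 1 cannot be replaced by a constant.

**Theorem 2.** *Suppose all timers on an $n$-hop path have the same density $f$, with mean $\mu$, finite second moment and $\sup_y yf(y)\le K$. Then every admissible policy satisfies*
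$$\bar X_n\ge c_K\frac{\mu}{\mu_0}\log n-\kappa,$$
*where $c_K>0$ depends only on $K$.*

**Proof:** We first bound how quickly a node can approach a target time. For $c>0$ and $h\ne0$,
$$\mathbb E\big[|h-cY|^{-1/2}\big]\le\Gamma|h|^{-1/2},\qquad \Gamma=2+6K.\tag{16}$$
This is clear for $h<0$. For $h>0$, the variable $cY/h$ has density at most $2K$ on $[1/2,3/2]$. Hence $\mathbb E[|1-cY/h|^{-1/2}]\le\sqrt2+4\sqrt2K\le\Gamma$.

Let $\bar\Delta<d<\infty$, $x=8d$ and $k=\lceil12x/\mu\rceil$. Draw $t$ uniformly from $[2x,T]$, independently of the network, and let $T\to\infty$. By (3), the event
$$\{\Phi(t-2x)\le x,\ \Phi(t)\le x\}$$
has probability at least $3/4-o(1)$. On this event, every node requests during $(t-2x,t-x]$, and at least half of the nodes have $\tau_v(t)-\tau_{v-1}(t)\le2x/n$.

By the rate constraint, a given node makes more than $k$ requests in $(t-2x,t+x]$ with probability at most $1/4+o(1)$. So for some node $v$, the following event has probability at least $3/8-1/4-o(1)$: its first request $r_0$ after $t-2x$ satisfies $r_0\le t-x$, and one of its next $k$ requests $r_1,\dots,r_k$ lies within $2x/n$ of $z=\tau_{v-1}(t)$.

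Condition on $t$, the source, the seed and nodes $1,\dots,v-1$. This fixes $z\ge t$ and leaves the timer variables of node $v$ i.i.d. On $\{r_0\le t-x\}$ we have $z-r_0\ge x$, so (16) gives
$$\mathbb E\big[|z-r_l|^{-1/2};\ r_0\le t-x\big]\le\Gamma^lx^{-1/2}.$$
Markov's inequality and a union bound over $l\le k$ give $1/8\le2\Gamma^k\sqrt{2/n}$. Since $k\ge1$ and $\Gamma\ge2$, it follows that $k\ge\log n/(12\log\Gamma)$.

The preceding proof and (2) give $d\ge\mu/96$, so $k\le192d/\mu$. Hence $\bar\Delta\ge\mu\log n/(2304\log\Gamma)$, and Lemma 1 completes the proof. $\blacksquare$

## IV. Examples

We evaluate the bounds for an $n$-hop path with identical links, keeping the source and timer distributions fixed as $n$ grows.

First, let the source be Poisson with rate $\lambda_s$, and let the timers be exponential with mean $1/\lambda$. Choosing a setting then means choosing a Poisson request rate. Fixed rates give age $n\lambda_s/\lambda$. Here $M=H_n/\lambda$, where $H_n$ is the $n$th harmonic number, and $\kappa=1$. Theorem 1 gives
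$$\frac{\lambda_s}{96\lambda}H_n-1\le X^*\le C\frac{\lambda_s}{\lambda}(\log n)^{24}.$$
The upper bound also holds on any network of $n$ such caches in which every cache is reachable from the source, by running the policy on a spanning tree.

Next, let the timers be uniform on $[0,2]$ and let $\mu_0=1/2$, as in the simulations of [1]. Equation (1) gives age $4n/3$. Replacing the links by any other independent non-arithmetic renewal processes of the same rate cannot bring it below $n$. With the original uniform timers and adaptive settings, $M\le2$, and Theorems 1 and 2 place the optimal age between $\Omega(\log n)$ and $O(\log^{23}n)$. The exact power of the logarithm remains open.

Finally, let the timers be Pareto with shape $a>2$. Then $\mathbb P(A_v>x)$ is proportional to $x^{1-a}$ for large $x$, so $M=\Theta(n^{1/(a-1)})$ and
$$X^*=n^{1/(a-1)+o(1)}.$$
A Pareto timer with $a=1+\sqrt2$ has the same variance as an exponential timer of the same mean, so (1) assigns the two networks the same age. Their optimal ages are $n^{1/\sqrt2+o(1)}$ and $(\log n)^{\Theta(1)}$, respectively.
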